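# Borrowed Liquidity in Realized Networks: A Square-Root Law on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for realized networks are governed by the least liquid pair of assets in the panel. We show that the network itself can remove this limit. Suppose that it is well conditioned and has bounded degree, that no short cycle passes through an illiquid asset, and that three short paths of strong links lead from each illiquid asset to liquid ones. Then a polynomial time procedure estimates every partial correlation, and detects weak links, at the rate of the liquid assets. The other assets need only a polylogarithmic number of trades. We also determine how many liquid assets are needed among $n$. On a random regular network with degree at least 13 and positive, nearly equal weights, $n^{1/2+\epsilon}$ randomly placed liquid assets suffice, and we find the minimax rate up to logarithms. Fewer than $\sqrt n/20$ do not improve the rate, however often they trade. For almost every choice of weights the threshold is the same, with constants that depend on the weights.

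**Keywords:** Networks, Realized Covariance, Liquidity, Minimax Rates

**JEL:** C13, C38, C55, C58

## 1 Introduction

High frequency prices make it possible to measure the dependence structure of a large panel of assets from a single day of data. Brownlees, Nualart, and Sun (2018) describe this structure by the network of partial correlations implied by the integrated covariance matrix, and estimate it by regularizing a realized covariance estimator. Assets, however, trade at very different frequencies. The theory of these authors is stated in terms of the smallest pairwise sample size in the panel, so one thinly traded stock sets the guarantee for every link. The rates of Koike (2020) are likewise driven by the least accurate entry of the initial estimator.

It is natural to expect that a link can at best be measured as accurately as the trades of its two endpoints allow. We show that this is false for a large class of sparse networks. Partial correlations are free of scale, and those of an illiquid asset leave a trace in the correlations among the liquid assets around it. When that trace can be inverted, the asset borrows the liquidity of the others. Its own trades are needed only to locate its strong links and to provide a starting value.

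Our first result concerns well conditioned networks of bounded degree. Suppose that three short paths of strong links lead from each illiquid asset to liquid ones, and that no short cycle passes through an illiquid asset. We construct an estimator whose uniform error is of the order of the sampling error among the liquid assets. It reports no false link, and it finds every link above that order, including links between two assets that hardly trade. Links may have either sign, and no irrepresentability condition is used. The only input is an entrywise error bound, so stochastic volatility, leverage, microstructure noise and asynchronous trading are covered.

Our main result determines how small the liquid part of the market can be. Let the network be a random regular graph of degree at least 13, with positive and nearly equal partial correlations. Let a random share $n^{-\alpha}$ of the assets trade $m$ times and the others $M$ times, where $m\ge M\ge C\log n$. Without noise, the minimax uniform error is, up to logarithms,
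$$
\min\{M^{-1/2},\,n^{2\alpha\chi}m^{-1/2}\}\quad\text{if }\alpha<\tfrac12,\qquad\qquad M^{-1/2}\quad\text{if }\alpha>\tfrac12, \tag{1}
$$
for an explicit exponent $\chi$. The permitted spread of the weights depends on $\alpha$. Thus, as $m$ grows with $M$ fixed, slightly more than $\sqrt n$ assets reveal the whole network with arbitrary accuracy, while slightly fewer leave the rate unchanged. Under noise, $M$ and $m$ are replaced by their square roots.

Unequal liquidity is a familiar concern. Hautsch, Kyj, and Oomen (2012) group assets by trading frequency, and Bibinger, Hautsch, Malec, and Reiß (2014) show that correlated assets reduce asymptotic variances. For graphical models with uneven sample sizes, Zheng and Allen (2024) obtain guarantees that depend on the sample sizes near a link, and Vinci, Dasarathy, and Allen (2019) study pairs that are never observed together.

The closest ideas come from latent variable models. Three indicators identify a factor (Anderson and Rubin, 1956), and this fact underlies the reconstruction of latent trees (Choi, Tan, Anandkumar, and Willsky, 2011). Anandkumar and Valluvan (2013) recover the topology of models with hidden vertices when links are bounded away from zero and the girth is large relative to the distance to observed vertices. The hypotheses of our Theorem 2 are modelled on theirs. In that approach long cycles leave a bias, which would dominate the sampling error of interest here. We remove the bias by iteration, allow arbitrarily weak links in unknown positions, and reach the critical number of observed vertices. Square-root counts are known for resistor grids measured at the boundary (Curtis and Morrow, 1990) and for random sketches of sparse matrices (Dasarathy, Shah, Bhaskar, and Nowak, 2015). We also borrow the inversion method of Cai, Liu, and Luo (2011), the use of medians against invalid instruments (Han, 2008), and the walk expansions of Malioutov, Johnson, and Willsky (2006).

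Section 2 sets out the model and the estimator, Section 3 the theory and Section 4 some extensions. Section 5 concludes. Proofs are in the appendix.

## 2 Methodology

### 2.1 Model

The log-prices of $n$ assets follow
$$
y(t)=\int_0^t b(u)\,du+\int_0^t\Theta(u)\,dB(u),\qquad t\in[0,1],
$$
where $B$ is a Brownian motion and the coefficients are predictable, with drifts and spot variances bounded uniformly in $n$. The integrated covariance $\Sigma^*=\int_0^1\Theta\Theta'\,dt$ is positive definite, with diagonal bounded away from zero. Write $(\Sigma^*)^{-1}=(k^*_{ij})$. Our target is the matrix $\mathbf R$ with zero diagonal and entries
$$
\rho_{ij}=-k^*_{ij}\big/\sqrt{k^*_{ii}k^*_{jj}},\qquad i\ne j .
$$
Assets $i$ and $j$ are linked in the network if $\rho_{ij}\ne0$. The integrated correlation matrix $\Gamma=(\gamma_{ij})$ is a function of $\mathbf R$ alone:
$$
\gamma_{ij}(\mathbf R)=V_{ij}\big/\sqrt{V_{ii}V_{jj}},\qquad \mathbf V=(\mathbf I-\mathbf R)^{-1}.
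$$

Throughout, the network has maximum degree at most $d$, and the largest eigenvalue of $\mathbf R$ is at most $q<1$. We put $\kappa=(d+1)/(1-q)$. The largest absolute entry of a matrix or vector is $\|\cdot\|_\infty$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Positive constants $c$ and $C$ depend only on the parameters that are held fixed, and never on $n$ or the sample sizes.

### 2.2 Estimation

A known set $L$ of assets is called liquid, and the remaining assets illiquid. We start from a realized correlation matrix $\overline\Gamma=(\bar\gamma_{ij})$, which need not be positive semidefinite.

**Assumption 1.** For known numbers $\varepsilon_0\ge\varepsilon_L>0$,
$$
\|\overline\Gamma-\Gamma\|_\infty\le\varepsilon_0,\qquad \|\overline\Gamma_{LL}-\Gamma_{LL}\|_\infty\le\varepsilon_L .
$$

Our upper bounds hold path by path on this event, so $\Sigma^*$ may be random and may depend on $B$.

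In the *baseline design*, illiquid assets are observed without noise on an equispaced grid of $M$ intervals, and liquid assets on a refinement with $m$ equal intervals. The error of a realized covariance computed from $k$ equispaced returns exceeds $x$ with probability at most $C e^{-ckx^2}$, for $x\le c$ and large $k$ (Fan, Li, and Yu, 2012, Lemma 3). Compute each entry on the finest grid common to the pair. If $M\ge C\log n$, Assumption 1 then holds with probability at least $1-1/n$ for
$$
\varepsilon_0=C\sqrt{\log n/M},\qquad \varepsilon_L=C\sqrt{\log n/m}. \tag{2}
$$

The estimator alternates two steps. The first turns correlations into partial correlations.

**Inversion Step.** Given a matrix $\widetilde\Gamma$ and $\delta>0$, find for each $i$ a vector $\omega_i$ such that
$$
\textstyle\sum_j|\omega_{ij}|\le\kappa,\qquad \|\widetilde\Gamma\omega_i-e_i\|_\infty\le\kappa\delta .
$$
For $i<j$, soft-threshold $-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$ at level $8\kappa^2\delta$. The resulting symmetric matrix with zero diagonal is $\mathcal I(\widetilde\Gamma,\delta)$.

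The second step rebuilds all correlations from those of the liquid assets. It is based on the decomposition
$$
\gamma_{uv}(\mathbf R)=\gamma_{ua}(\mathbf R)\,\gamma_{av}(\mathbf R)+\psi_a(u,v;\mathbf R), \tag{3}
$$
which defines $\psi_a$, the part of the correlation of $u$ and $v$ that bypasses asset $a$. Each illiquid asset $a$ is given a list $U_a$ of $k_a\ge3$ liquid assets, called its *probes*, together with signs $z_{au}$. Repetitions are allowed. Theorems 2 and 3 show how to obtain the lists from the data.

**Transfer Step.** Given a current estimate $\mathbf R'$, put $t^a_{uv}=\bar\gamma_{uv}-\psi_a(u,v;\mathbf R')$ for $u,v\in L$. Estimate the correlation of $a$ with its probe $u$ by
$$
w_{au}=z_{au}\operatorname*{med}_{u'}\operatorname*{med}_{u''}\big|t^a_{uu'}\,t^a_{uu''}/t^a_{u'u''}\big|^{1/2},
$$
where $u,u',u''$ occupy different positions of $U_a$. For liquid $v$ and distinct illiquid $a,b$, put
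$$
\tilde\gamma_{av}=\tilde\gamma_{va}=\operatorname*{med}_{u\in U_a}\frac{t^a_{uv}}{w_{au}},\qquad
\tilde\gamma_{ab}=\operatorname*{med}_{v\in U_b}\frac{\tilde\gamma_{av}-\psi_b(v,a;\mathbf R')}{w_{bv}} .
$$
Keep $\bar\gamma_{uv}$ for liquid pairs and put ones on the diagonal. The resulting matrix is $\mathcal T(\mathbf R')$.

**Borrowed Liquidity Estimator.** Fix $\nu\in(0,1]$. Start from $\delta=\varepsilon_0$ and the *pilot* $\widehat{\mathbf R}=\mathcal I(\overline\Gamma,\varepsilon_0)$. While $\delta>56\varepsilon_L/\nu^2$, halve $\delta$ and then replace $\widehat{\mathbf R}$ by $\mathcal I(\mathcal T(\widehat{\mathbf R}),\delta)$.

An undefined ratio is set to zero, and the procedure returns zero if any other operation is impossible. It stops after at most $\log_2(\varepsilon_0/\varepsilon_L)$ rounds, each consisting of linear programs, matrix inversions and medians.

## 3 Theory

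### 3.1 Estimation and Selection

Call a symmetric matrix $\mathbf R'$ *admissible* if each entry lies between zero and the corresponding entry of $\mathbf R$, and its largest eigenvalue is at most $(1+q)/2$. Let $\Lambda_a(u,v)$ be the smallest number such that
$$
|\psi_a(u,v;\mathbf R')-\psi_a(u,v;\mathbf R)|\le\Lambda_a(u,v)\,\|\mathbf R'-\mathbf R\|_\infty
$$
for all admissible $\mathbf R'$. A probe $u$ of $a$ is *exposed* to $v$ if $u=v$ or $\Lambda_a(u,v)>\nu^2/(900\kappa^2)$.

**Assumption 2.** For every illiquid asset $a$:

(i) $z_{au}\gamma_{au}\ge\nu$ for all $u\in U_a$;

(ii) for every asset $v\ne a$, at most $(k_a+1)/4$ entries of $U_a$ are exposed to $v$.

In words, most probes of $a$ reach any given asset mainly through $a$. We do not need to know which ones do.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\varepsilon_0\le1/(32\kappa^3)$. Put*
$$
\Delta=16\kappa^2\min\{\varepsilon_0,\;56\,\varepsilon_L/\nu^2\}.
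$$

*(a) The estimator satisfies $\|\widehat{\mathbf R}-\mathbf R\|_\infty\le\Delta$.*

*(b) It reports no false link, and it reports every link with $|\rho_{ij}|>\Delta$ with the correct sign.*

The requirement on the illiquid assets is only that $\varepsilon_0$ be below a constant. In the baseline design this means $M\ge C\log n$.

### 3.2 Networks with Few Short Cycles

**Theorem 2.** *Fix $d$, $q$ and $\beta\in(0,1)$, and call a link strong if $|\rho_{ij}|\ge\beta$. There are constants $c_1,C_1>0$ such that the following holds for every $r\ge1$. Suppose that*

*(i) from each illiquid asset, three paths of at most $r$ strong links, with different first links, lead to liquid assets;*

*(ii) no cycle shorter than $C_1r$ passes through an illiquid asset;*

*(iii) Assumption 1 holds with $\varepsilon_0\le c_1$.*

*Then probes satisfying Assumption 2 with $\nu=(\beta/2)^r$ can be computed from the pilot in polynomial time. Theorem 1 therefore holds with $\Delta\le C(2/\beta)^{2r}\varepsilon_L$.*

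For fixed $r$, the baseline rate is $\sqrt{\log n/m}$ and does not involve $M$. Cycles that consist of liquid assets only are unrestricted.

The liquid share can be any fixed $p>0$. Suppose that every asset has three strong links and that the girth is large. Each of the three branches at an asset then reaches at least $2^{r-1}$ assets in $r$ strong steps. Select assets independently with probability $p/2$, and add every asset for which (i) fails. The expected share selected is at most $p/2+3\exp(-p2^{r-2})$, which is below $p$ for $r$ of order $\log(2/p)$. Hence some set of at most $pn$ assets satisfies (i).

### 3.3 Random Networks

For $d\ge3$ and $0<\beta<1/d$, let $\phi(d,\beta)$ be the smaller root of $\phi=\beta(1+(d-1)\phi^2)$. This is the correlation of two neighbours in a $d$-regular tree whose partial correlations equal $\beta$. It satisfies $\phi<1/(d-1)$. Define
$$
\chi(d,\beta)=\frac{\log(1/\phi(d,\beta))}{\log(d-1)}>1 .
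$$

**Theorem 3.** *Fix integers $13\le s\le d$ and numbers $0<\beta<\bar\beta<1/d$. Put $\chi=\chi(s,\beta)$ and $\theta=\chi/\chi(d,\bar\beta)$, and fix $0<\alpha<1/(4\theta-2)$. Let $G$ be a uniformly random $d$-regular graph on the assets, unknown to the econometrician. Suppose that*

*(i) the network is a subgraph of $G$;*

*(ii) all partial correlations lie in $[0,\beta/2]\cup[\beta,\bar\beta]$, and each asset has at least $s$ in the second interval;*

*(iii) each asset is liquid with probability $p\ge n^{-\alpha}$, independently of the other assets and of $(G,\mathbf R)$.*

*Outside an event whose probability tends to zero, the following holds. Whenever Assumption 1 is satisfied with $\varepsilon_0\le c$, probes can be computed from the pilot in polynomial time for which Theorem 1 holds with*
$$
\Delta\le C\min\{\varepsilon_0,\;(\log n)^{12\chi}\,p^{-2\chi}\,\varepsilon_L\}.
$$
*If $s=d$, the exceptional event depends on $(G,L)$ only.*

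A polynomially small liquid share is thus enough for all these parameter values. If $s=d$ and $\bar\beta$ decreases to $\beta$, the bound on $\alpha$ increases to $1/2$. A girth condition cannot give this range, since probes then lie at distance almost $\frac12\log_{d-1}n$ and $G$ has many shorter cycles.

### 3.4 Lower Bounds

Let $G$ be a $d$-regular graph with adjacency matrix $\mathbf A$. Let $\mathcal R(G)$ be the set of symmetric matrices with entries in $[\beta,\bar\beta]$ on the links of $G$ and zero elsewhere. In the next theorem the price is a Brownian motion with covariance $(\mathbf I-\mathbf R)^{-1}$, and $G$ is known. Observation times are arbitrary and deterministic, with at most $M\ge1$ for an illiquid asset and at most $m$ for a liquid one.

**Theorem 4.** *Fix $d\ge3$ and $0<\beta<\bar\beta<1/d$, and put $\chi=\chi(d,\beta)$. Let $G$ be any $d$-regular graph and $L$ any nonempty set with $|L|\le pn$, where $p\le1$.*

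*(a) Put $\delta=c\min\{M^{-1/2},p^{-2\chi}m^{-1/2}\}$. There is a set of more than $n/2$ assets with the following property. For any two of them, no test distinguishes $\beta\mathbf A$ from the matrix in which their partial correlation is raised by $\delta$, with both error probabilities below $1/4$. Consequently, every estimator has uniform error at least $\delta/2$ with probability at least $1/4$, for some $\mathbf R\in\mathcal R(G)$.*

*(b) If $|L|\le\sqrt n/20$, every estimator has a root mean square error over the links of at least $cM^{-1/2}$ with probability at least $1/2$, for some $\mathbf R\in\mathcal R(G)$. This holds for every $m$.*

*If independent Gaussian noise of fixed variance $\eta^2>0$ is added to the observations, both statements hold with $\sqrt M$ and $\sqrt m$ in place of $M$ and $m$.*

Consider now the price processes of Section 2.1 with $\mathbf R\in\mathcal R(G)$, with fixed coefficient bounds wide enough to include these Brownian models. The *minimax error* is the infimum of the $x$ for which some estimator satisfies $P(\|\widehat{\mathbf R}-\mathbf R\|_\infty\ge x)<1/4$ for all of them.

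**Corollary 1 (Square-root law).** *Fix $d\ge13$, $0<\beta<1/d$ and $\alpha\in(0,1)$ with $\alpha\ne1/2$. Fix $\bar\beta>\beta$ sufficiently close to $\beta$. Let $G$ be a random $d$-regular graph, and let assets be liquid independently with probability $n^{-\alpha}$. In the baseline design with $m\ge M\ge C\log n$, with probability tending to one over $(G,L)$, the minimax error is given by (1) with $\chi=\chi(d,\beta)$, up to powers of $\log n$.*

The class can be chosen to contain $\mathbf A/(d+1)$. This is the Laplacian specification used in the simulations of Brownlees et al. (2018), placed on a regular graph.

Two further limits follow from Lemma 5 in the appendix. First, rescaling an illiquid asset leaves the liquid covariances unchanged, so its variance cannot be estimated faster than $M^{-1/2}$. Liquidity can be borrowed for the network but not for the covariance matrix. Second, three paths in Theorem 2 cannot be replaced by two. In a chain $u-a-v$, multiplying $\gamma_{ua}$ and dividing $\gamma_{av}$ by $1+\delta$ leaves $\gamma_{uv}$ unchanged, and the rate is again $M^{-1/2}$.

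## 4 Extensions

### 4.1 Microstructure Noise and Asynchronicity

Suppose that trades are asynchronous and contaminated by iid Gaussian noise independent of the prices. Consider a pair with $k$ refresh times, spaced at most $C/k$ apart. Theorem 2 of Brownlees et al. (2018), applied to that pair, states that the error of the multivariate realized kernel exceeds $x$ with probability at most $Ck\exp(-ck^{1/4}x)$, for $x\le c$ and large $k$.

Let $M$ and $m$ be the smallest refresh sample sizes over all pairs and over liquid pairs. If $M\ge C(\log n)^4$, a union bound gives Assumption 1 with probability at least $1-1/n$ for
$$
\varepsilon_0=CM^{-1/4}\log(nM),\qquad \varepsilon_L=Cm^{-1/4}\log(nm).
$$
Theorems 1 to 3 apply with these values. On the baseline grids, Corollary 1 holds with $\sqrt M$ and $\sqrt m$ in place of $M$ and $m$, up to powers of $\log(nm)$.

### 4.2 General Weights

Positive and nearly equal weights give constants that are uniform in $n$. The threshold itself does not need them.

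**Corollary 2.** *Fix $d\ge13$ and $0<\alpha<1/2$, and draw $(G,L)$ as in Corollary 1. With probability tending to one, the following holds for Lebesgue almost every $\mathbf R$ supported on $G$ with $\mathbf I-\mathbf R$ positive definite. Among the positive definite correlation matrices that meet the two tolerances of Assumption 1, select one whose network has the fewest links. If Assumption 1 holds with $\varepsilon_0\le c(\mathbf R,L)$, the selected partial correlations are within $C(\mathbf R,L)\,\varepsilon_L$ of $\mathbf R$.*

Conversely, the proof of Theorem 4(b) applies to a small cube of weights at any such $\mathbf R$, with a constant that depends on $\mathbf R$.

### 4.3 Factor Structure

Suppose that a fixed number of observed factors are liquid and have a well conditioned covariance, and that idiosyncratic variances are bounded away from zero. The idiosyncratic correlation of two assets is a smooth function of the covariances among these two assets and the factors. Assumption 1 therefore carries over with larger constants, and Theorems 1 to 3 apply to the idiosyncratic network.

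## 5 Conclusions

In sparse networks with few short cycles and enough strong links, the accuracy of a realized network is set by the liquid assets. On the random regular networks considered here, about $\sqrt n$ liquid assets are necessary and sufficient, and the cost of a liquid share $p$ is the factor $p^{-2\chi}$.

These results describe what the data can deliver, and we have not studied finite sample performance. The constants are conservative, the estimator uses the parameters of the model class, and the degree 13 is an artifact of the proof. Hubs of growing degree are not covered. We do not know whether uniform polynomial bounds hold down to $\sqrt n$ liquid assets when the weights vary widely.

## References

Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Annals of Statistics*, 41, 401–435.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

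Bibinger, M., Hautsch, N., Malec, P., and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. *Annals of Statistics*, 42, 1312–1346.

Bollobás, B. (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1, 311–316.

Brownlees, C., Nualart, E., and Sun, Y. (2018). Realized networks. *Journal of Applied Econometrics*, 33, 986–1006.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 594–607.

Choi, M. J., Tan, V. Y. F., Anandkumar, A., and Willsky, A. S. (2011). Learning latent tree graphical models. *Journal of Machine Learning Research*, 12, 1771–1812.

Curtis, E. B. and Morrow, J. A. (1990). Determining the resistors in a network. *SIAM Journal on Applied Mathematics*, 50, 918–930.

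Dasarathy, G., Shah, P., Bhaskar, B. N., and Nowak, R. D. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory*, 61, 1373–1388.

Fan, J., Li, Y., and Yu, K. (2012). Vast volatility matrix estimation using high-frequency data for portfolio selection. *Journal of the American Statistical Association*, 107, 412–428.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13, 178–215.

Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. *Economics Letters*, 101, 285–287.

Hautsch, N., Kyj, L. M., and Oomen, R. C. A. (2012). A blocking and regularization approach to high-dimensional realized covariance estimation. *Journal of Applied Econometrics*, 27, 625–645.

Klartag, B. (2017). Convex geometry and waist inequalities. *Geometric and Functional Analysis*, 27, 130–164.

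Koike, Y. (2020). De-biased graphical Lasso for high-frequency data. *Entropy*, 22, 456.

Malioutov, D. M., Johnson, J. K., and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2031–2064.

Vinci, G., Dasarathy, G., and Allen, G. I. (2019). Graph quilting: Graphical model selection from partially observed covariances. arXiv:1912.05573.

Zheng, L. and Allen, G. I. (2024). Graphical model inference with erosely measured data. *Journal of the American Statistical Association*, 119, 2282–2293.

## A Technical Appendix

Since $\mathbf I-\mathbf R$ has unit diagonal, $1\le V_{ii}\le1/(1-q)$. With $\mathbf D=\operatorname{diag}(V_{ii})$ we have $\Gamma^{-1}=\mathbf D^{1/2}(\mathbf I-\mathbf R)\mathbf D^{1/2}$. Hence $\Gamma^{-1}$ has diagonal entries at least one and absolute row sums at most $\kappa$.

**Lemma 1.** *If $\|\widetilde\Gamma-\Gamma\|_\infty\le\delta\le1/(32\kappa^3)$, then $\mathcal I(\widetilde\Gamma,\delta)$ is admissible and $\|\mathcal I(\widetilde\Gamma,\delta)-\mathbf R\|_\infty\le16\kappa^2\delta$.*

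*Proof.* The vector $\Gamma^{-1}e_i$ is feasible. Any feasible $\omega_i$ satisfies $\|\Gamma\omega_i-e_i\|_\infty\le2\kappa\delta$, so
$$
\|\omega_i-\Gamma^{-1}e_i\|_\infty\le x:=2\kappa^2\delta\le\tfrac12 .
$$
Thus $-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}=(\rho_{ij}+\xi)/(1+\xi')$ with $|\xi|,|\xi'|\le x$. This is within $4x=8\kappa^2\delta$ of $\rho_{ij}$. Soft-thresholding at that level gives a number between $0$ and $\rho_{ij}$, within $16\kappa^2\delta$ of $\rho_{ij}$. The error matrix has at most $d$ nonzero entries per row, so its spectral norm is at most $16d\kappa^2\delta\le(1-q)/2$. ∎

The zero matrix is admissible. For distinct $a,u,v$ we have $\psi_a(u,v;\mathbf 0)=0$, and therefore
$$
|\psi_a(u,v;\mathbf R)|\le\Lambda_a(u,v). \tag{4}
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $\mathbf R'$ be admissible, and suppose that*
$$
x:=\frac{\varepsilon_L}{\nu^2}+\frac{\|\mathbf R'-\mathbf R\|_\infty}{900\kappa^2}\le\frac18 .
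$$
*Then $\|\mathcal T(\mathbf R')-\Gamma\|_\infty\le14x$.*

*Proof.* If the probe $u$ of $a$ is not exposed to $v\in L$, then (3) gives
$$
|t^a_{uv}-\gamma_{ua}\gamma_{av}|\le x\nu^2. \tag{5}
$$
We repeatedly use that a median lies in any interval containing more than half of the values.

*The estimates $w_{au}$.* Each probe is exposed to itself. So at most $(k_a-3)/4$ of the $k_a-1$ choices of $u'$ are exposed to $u$. For any other $u'$, at most $(k_a-3)/2$ of the $k_a-2$ choices of $u''$ are exposed to $u$ or $u'$. For the remaining $u''$, the three factors in the definition of $w_{au}$ have relative error at most $x$, by (5) and Assumption 2(i). Since
$$
1-2x\le\frac{1-x}{\sqrt{1+x}}\le\frac{1+x}{\sqrt{1-x}}\le1+2x,
$$
we obtain $|w_{au}/\gamma_{au}-1|\le2x\le1/4$ for every $u\in U_a$.

*One illiquid asset.* More than half of the probes of $a$ are not exposed to a given $v\in L$. By (5),
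$$
|\tilde\gamma_{av}-\gamma_{av}|\le\tfrac43\,(x\nu+2x|\gamma_{av}|)\le4x. \tag{6}
$$

*Two illiquid assets.* More than half of the probes $v$ of $b$ are not exposed to $a$. For these, (3) and (4) give $|\gamma_{av}|\le|\gamma_{bv}|+\nu^2\le2|\gamma_{bv}|$. By (6),
$$
|\tilde\gamma_{av}-\psi_b(v,a;\mathbf R')-\gamma_{ab}\gamma_{bv}|\le\tfrac43(x\nu+4x|\gamma_{bv}|)+x\nu^2\le8x|\gamma_{bv}| .
$$
Dividing by $w_{bv}$ yields $|\tilde\gamma_{ab}-\gamma_{ab}|\le\frac43(8x+2x)\le14x$. Finally, liquid pairs have error at most $\varepsilon_L\le x$. ∎

**Proof of Theorem 1.** We show by induction that $\widehat{\mathbf R}$ is admissible and within $16\kappa^2\delta$ of $\mathbf R$. Lemma 1 gives this for the pilot. If it holds and $\delta>56\varepsilon_L/\nu^2$, then in Lemma 2
$$
x\le\delta/56+16\delta/900\le\delta/28 .
$$
Hence $\|\mathcal T(\widehat{\mathbf R})-\Gamma\|_\infty\le\delta/2$, and Lemma 1 completes the induction. At termination $16\kappa^2\delta\le\Delta$, which proves (a). Part (b) follows from (a) and admissibility. ∎

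We next bound $\Lambda_a$. Let $\mathbf R_{-a}$ be $\mathbf R$ without row and column $a$, and put $F(\mathbf R)=[(\mathbf I-\mathbf R_{-a})^{-1}]_{uv}$. Block inversion gives $F(\mathbf R)=V_{uv}-V_{ua}V_{av}/V_{aa}$, so that
$$
\psi_a(u,v;\mathbf R)=F(\mathbf R)\,(V_{uu}V_{vv})^{-1/2}.
$$
On admissible matrices the last factor is at most one. It is also Lipschitz for $\|\cdot\|_\infty$, because $\|\mathbf R'-\mathbf R\|\le d\|\mathbf R'-\mathbf R\|_\infty$. Therefore
$$
\Lambda_a(u,v)\le C|F(\mathbf R)|+\sup_{\mathbf R'}\frac{|F(\mathbf R')-F(\mathbf R)|}{\|\mathbf R'-\mathbf R\|_\infty}. \tag{7}
$$

**Lemma 3.** *Put $\bar q=(d+(1+q)/2)/(d+1)<1$. If every path from $u$ to $v$ that avoids $a$ has length at least $\ell\ge1$, then $\Lambda_a(u,v)\le C\ell\bar q^{\,\ell}$.*

*Proof.* For admissible $\mathbf R'$, the matrix $\mathbf T=(d\mathbf I+\mathbf R'_{-a})/(d+1)$ has spectrum in $[0,\bar q]$, and
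$$
(\mathbf I-\mathbf R'_{-a})^{-1}=\frac1{d+1}\sum_{k\ge0}\mathbf T^k. \tag{8}
$$
The $(u,v)$ entry of $\mathbf T^k$ vanishes for $k<\ell$. For two such matrices, $\|\mathbf T_1^k-\mathbf T_2^k\|\le k\bar q^{\,k-1}\|\mathbf T_1-\mathbf T_2\|$. Sum over $k\ge\ell$ and use (7). ∎

**Proof of Theorem 2.** Take $C_1$ to be an integer and put $g=C_1r$. By Lemma 1, for small $c_1$ the pilot links of absolute size at least $0.9\beta$ include all strong links. Each of them has the correct sign and true size at least $0.9\beta$. For each illiquid $a$, breadth-first search among these links finds three paths as in (i). Stop each path at its first liquid asset $u$. Take $u$ as a probe, and let $z_{au}$ be the product of the signs along the path.

*Strength of the probes.* Let $(x,y)$ be a link of such a path, and let $O$ be the set of the other $n-2$ assets. The inverse of the $2\times2$ block of $\mathbf V$ on $\{x,y\}$ has diagonal entries in $(0,1]$ and off-diagonal entry
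$$
-\rho_{xy}-\mathbf R_{xO}(\mathbf I-\mathbf R_{OO})^{-1}\mathbf R_{Oy}.
$$
One of $x,y$ is illiquid. By (ii), their neighbours are at distance at least $g-3$ within $O$, so an expansion as in (8) bounds the second term by $C\bar q^{\,g}$. For large $C_1$, it follows that $\gamma_{xy}$ has the sign of $\rho_{xy}$ and $|\gamma_{xy}|\ge0.8\beta$.

Write the path as $a=x_0,x_1,\dots,u$. Its interior assets $x_i$ are illiquid, so a path from $a$ to $x_{i+1}$ avoiding $x_i$ has length at least $g-r$. By (3), (4) and Lemma 3,
$$
|\gamma_{ax_{i+1}}-\gamma_{ax_i}\gamma_{x_ix_{i+1}}|\le Cg\bar q^{\,g-r}.
$$
Iterating gives $z_{au}\gamma_{au}\ge(0.8\beta)^r-Crg\bar q^{\,g-r}\ge(\beta/2)^r$ for large $C_1$.

*Exposure.* Put $\ell=\lfloor g/2\rfloor-r$. If two probes were joined to the same $v$ by paths shorter than $\ell$ that avoid $a$, there would be a cycle through $a$ shorter than $g$. For large $C_1$ we have $C\ell\bar q^{\,\ell}\le\nu^2/(900\kappa^2)$. By Lemma 3, at most one of the three probes is exposed to $v$. ∎

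A walk is *nonbacktracking* if it never reverses its previous step. The *cycle rank* of a connected graph is its number of edges, minus its number of vertices, plus one. Put $h=\log_{d-1}n$.

**Lemma 4.** *Fix $0<\zeta<1/4$. With probability tending to one, a random $d$-regular graph $G$ has the following properties.*

*(a) Between any two vertices, equal or not, there are at most two nonbacktracking walks of each length up to $h/4$.*

*(b) For $v\ne a$, at most three neighbours of $a$ are within distance $(1/2-\zeta)h-1$ of $v$ in $G-a$.*

*(c) Between any two vertices there are at most $Q=C(\log n)^4$ nonbacktracking walks of length at most $(1-\zeta)h$.*

*Proof.* We first show that, with probability tending to one, for all $2\le j\le\lceil3/\zeta\rceil$,
$$
\text{every connected subgraph of cycle rank at least } j \text{ has more than } (j-1-\zeta)h \text{ edges.} \tag{9}
$$
It suffices to consider subgraphs of cycle rank $j$ and minimum degree at least two. Those with $k$ edges are subdivisions of finitely many multigraphs with at most $3j$ edges, so there are $O(k^{3j})$ isomorphism types. In the configuration model, for $k=O(\log n)$, the expected number of copies of one type is at most
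$$
n^{k-j+1}\,\frac{(d(d-1))^k}{(dn-2k)^k}=(1+o(1))\,n^{1-j}(d-1)^k .
$$
Summing over types and over $k\le(j-1-\zeta)h$ gives $o(1)$. The configuration model is simple with probability bounded away from zero, and is then uniform (Bollobás, 1980). This proves (9).

(a) Three such walks have a union with at most $3h/4$ edges, which has at most one cycle by (9). In such a graph, a nonbacktracking walk with given endpoints is determined by its length and its direction around the cycle. So two of the three walks coincide.

(b) Four such neighbours, with their paths to $v$ and their links to $a$, would give cycle rank at least three with at most $(2-4\zeta)h$ edges.

(c) Add the walks one at a time, keeping only those that bring a new edge. Each kept walk after the first raises the cycle rank, because its endpoints are already present and it creates no new vertex of degree one. So $j$ kept walks have cycle rank at least $j-1$ and at most $j(1-\zeta)h$ edges. This contradicts (9) when $j=\lceil3/\zeta\rceil$. The union of all the walks therefore has $O(\log n)$ vertices. Cut each walk into four nearly equal pieces, of length at most $h/4$. By (a), its length and its three cut vertices determine it up to 16 choices. ∎

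On the $d$-regular tree, the sum of $\beta^{\text{length}}$ over all walks between two vertices at distance $k$ equals
$$
\frac{\phi^k}{1-d\beta\phi},\qquad\phi=\phi(d,\beta). \tag{10}
$$
Indeed, the corresponding sum over first passages to a neighbour is the smallest solution of $\phi=\beta+(d-1)\beta\phi^2$. Walks in a $d$-regular graph lift to this tree. So (10) is also the sum over the walks that reduce to a given nonbacktracking walk of length $k$ when reversed steps are cancelled.

**Proof of Theorem 3.** Take $q=d\bar\beta$, $\phi=\phi(s,\beta)$ and $\bar\phi=\phi(d,\bar\beta)\ge\phi$. By Lemma 1, for small $\varepsilon_0$ the pilot entries above $\beta/2$ are exactly the links with $\rho_{ij}\ge\beta$. Their graph $G_0$ is independent of $L$.

Let $r$ be the smallest integer with $p(s-1)^r\ge(\log n)^6$. From each asset $a$, form $s(s-1)^{r-1}$ nonbacktracking walks of length $r$ in $G_0$. Use the $s$ lowest numbered neighbours at the first step, and the $s-1$ lowest numbered continuations afterwards. Let $U_a$ list the liquid endpoints with multiplicity, and set $z_{au}=1$.

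*Strength of the probes.* The entry $V_{au}$ is the sum, over walks from $a$ to $u$, of the products of their partial correlations. All terms are nonnegative. In the covering tree of $G_0$, each of our walks lies in an $s$-regular subtree, so (10) gives $V_{au}\ge\phi^r$. Assumption 2(i) thus holds with
$$
\nu=(1-q)\phi^r\ge c\,\big(p/(\log n)^6\big)^{\chi}. \tag{11}
$$

*Distant probes are not exposed.* Put
$$
\tau=\lceil\sqrt{\log n}\,\rceil,\qquad\ell=\lceil2r\log\phi/\log\bar\phi\rceil+\tau .
$$
Write $p=n^{-\alpha'}$ with $0\le\alpha'\le\alpha$. Then $\alpha'h\le r\le\ell$ and $\ell=(2\theta\alpha'+o(1))h$. Since $\theta\ge1$ and $(2\theta-1)\alpha<1/2$, we also have $2\theta\alpha<1$. Hence there is $\zeta\in(0,1/4)$ such that, for large $n$,
$$
\ell+\tau\le(1-\zeta)h,\qquad \ell-r+2\tau\le(1/2-\zeta)h-1. \tag{12}
$$
We work on the event of Lemma 4.

Suppose that $u$ and $v$ are at distance at least $\ell$ in $G-a$. Expanding $F$ over walks, (7) bounds $\Lambda_a(u,v)$ by a constant times the sum of $j\bar\beta^{\,j-1}$ over the walks from $u$ to $v$ in $G-a$, where $j$ is the length of the walk. Each such walk reduces to a nonbacktracking one of length $k\ge\ell$. There are at most $2(d-1)^{k-\ell}Q$ of these: choose the first $k-\ell$ steps freely and apply Lemma 4(c) to the rest. Differentiating (10) in $\beta$ shows that each contributes at most $Ck\bar\phi^k$. As $(d-1)\bar\phi<1$,
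$$
\Lambda_a(u,v)\le CQ\ell\bar\phi^{\,\ell}\le CQ\ell\bar\phi^{\,\tau}\phi^{2r}=o(\nu^2).
$$
So $u$ is not exposed to $v$ when $n$ is large.

*Few walks end near a given asset.* Fix $v\ne a$, and let $a=x_0,\dots,x_r$ be uniform among our walks. Call it *bad* if $x_r\ne a$ and $x_r$ is at distance less than $\ell$ from $v$ in $G-a$. A shortest path from $x_r$ to $v$ in $G-a$ then retraces the walk as far as some $x_k$, with $k\ge1$, and no further. Thus $x_0,\dots,x_k$ extends to a nonbacktracking walk to $v$ by at most $\ell-r+k$ steps that avoid $a$. There are three cases.

1. Suppose that $k\ge\tau$. For fixed $k$ and given $x_0,\dots,x_{k-\tau}$, the next $\tau$ steps must begin one of at most $Q$ walks, by (12) and Lemma 4(c). Summing over $k$, the probability is at most $rQ(s-1)^{-\tau}=o(1)$.

2. Suppose that $k<\tau$ and the walk returns to $a$ within $k$ steps. By Lemma 4(a), the probability is at most
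$$
\sum_{j\ge3}\frac{2}{s(s-1)^{j-1}}=\frac{2}{s(s-1)(s-2)} .
$$

3. Otherwise $x_1$ is within distance $\ell-r+2\tau$ of $v$ in $G-a$. By (12) and Lemma 4(b), the probability is at most $3/s$.

For $s\ge13$ and large $n$, the share of bad walks is below $0.24$.

*Sampling the liquid assets.* Put $\mu=ps(s-1)^{r-1}\ge(\log n)^6$. The number of walks with a liquid endpoint has mean $\mu$, and the number of bad ones has mean at most $0.24\mu$. After grouping walks by endpoint, both are sums of independent variables bounded by $Q$. By Bernstein's inequality, the first is at least $0.99\mu$ and the second at most $0.245\mu$, except with probability $2e^{-c\mu/Q}\le2e^{-c(\log n)^2}$. A union bound over $(a,v)$ proves Assumption 2(ii).

Theorem 1 and (11) now give the bound on $\Delta$. The exceptional event depends only on $(G,G_0,L)$, and $G_0=G$ when $s=d$. ∎

**Lemma 5.** *Consider Brownian prices with covariance $\Sigma$ or $\Sigma'$, both with spectrum in a fixed compact subset of $(0,\infty)$, observed as in Section 3.4. Put $(N_0,N_L)=(M,m)$ without noise and $(N_0,N_L)=(\sqrt M,\sqrt m)$ with noise. The Kullback–Leibler divergence between the two laws of the data is at most*
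$$
C\big(N_0\|\Sigma-\Sigma'\|_F^2+N_L\|\Sigma_{LL}-\Sigma'_{LL}\|_F^2\big).
$$

*Proof.* Let asset $i$ have $m_i$ distinct positive observation times. Let $S_i$ map $f\in L^2[0,1]$ to the values of $\int_0^tf$ at those times. The data are centred Gaussian, with covariance blocks $\sigma_{ij}S_iS_j^*+1_{\{i=j\}}\eta^2\mathbf I$, where $\eta=0$ in the absence of noise.

Put $W_i=S_iS_i^*+\eta^2\mathbf I$ and multiply the data of asset $i$ by $W_i^{-1/2}$. Both covariance matrices then have spectrum in a fixed compact subset of $(0,\infty)$. The divergence is therefore at most a constant times their squared Frobenius distance, which equals
$$
\sum_{i,j}(\sigma_{ij}-\sigma'_{ij})^2\operatorname{tr}(T_iT_j),\qquad T_i=S_i^*W_i^{-1}S_i .
$$
Since $0\preceq T_i\preceq I$, we have $\operatorname{tr}(T_iT_j)\le\min(\operatorname{tr}T_i,\operatorname{tr}T_j)$. Also $\operatorname{tr}T_i\le m_i$.

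If $\eta>0$, then $T_i\preceq\eta^{-2}S_i^*S_i$. Let $\Pi$ be the projection on step functions with $k$ equal steps. Each indicator $1_{[0,t]}$ is within squared distance $1/k$ of its projection, so
$$
\operatorname{tr}T_i\le k+\eta^{-2}\|S_i(I-\Pi)\|_F^2\le k+\frac{m_i}{\eta^2k}.
$$
Take $k=\lceil\sqrt{m_i}\,\rceil$. ∎

**Proof of Theorem 4.** We treat both noise settings together, using $N_0$ and $N_L$.

First we prove (a). Put $\phi=\phi(d,\beta)$, $\Sigma=(\mathbf I-\beta\mathbf A)^{-1}$ and $f(x)=\sum_{u\in L}\sigma_{ux}$. All entries of $\Sigma$ are nonnegative. Let $r$ be the largest nonnegative integer with $p(d-1)^r\le1/20$, or zero if there is none. Then $\phi^r\le Cp^\chi$.

At most $n/10$ assets are at distance less than $r$ from $L$. By (10), the sum of $f$ over the other assets is at most
$$
C|L|\sum_{k\ge r}\big((d-1)\phi\big)^k\le Cn\phi^r .
$$
By Markov's inequality, more than $n/2$ assets satisfy $f(x)\le Cp^\chi$.

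Take two of them, $x$ and $y$. Put $\mathbf E=\delta(e_xe_y'+e_ye_x')$ and $\Sigma'=(\mathbf I-\beta\mathbf A-\mathbf E)^{-1}$. The resolvent identity gives
$$
\Sigma'-\Sigma=\Sigma(\mathbf E+\mathbf E\Sigma'\mathbf E)\Sigma .
$$
The middle matrix is supported on $\{x,y\}^2$ and has norm at most $C\delta$. Hence $\|\Sigma'-\Sigma\|_F\le C\delta$ and $\|\Sigma'_{LL}-\Sigma_{LL}\|_F\le C\delta p^{2\chi}$. By Lemma 5, the divergence is at most $C\delta^2(N_0+p^{4\chi}N_L)$, which is at most $1/2$ for small $c$. Pinsker's inequality gives the testing statement.

In a regular graph, any set of more than $n/2$ vertices contains a link. For that link both matrices belong to $\mathcal R(G)$, provided $c\le\bar\beta-\beta$. The estimation statement follows.

Now we prove (b). We use the Gaussian waist theorem (Gromov, 2003; see Klartag, 2017). Let $\mathcal N_k$ be the standard Gaussian measure on $\mathbb R^k$. For $1\le D\le E$, every continuous map $\mathbb R^E\to\mathbb R^D$ has a level set whose Euclidean $t$-neighbourhood has $\mathcal N_E$-measure at least $\mathcal N_D\{|x|\le t\}$, for every $t>0$.

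Take $E=dn/2$ and $D=|L|(|L|+1)/2\le E/400$. For $\xi\in(0,1)^E$, let $\mathbf R(\xi)$ have weight $\beta+\delta\xi_e$ on link $e$, where now $\delta=cN_0^{-1/2}\le\bar\beta-\beta$. Put $\Sigma(\xi)=(\mathbf I-\mathbf R(\xi))^{-1}$. The normal distribution function, applied to each coordinate, is $(2\pi)^{-1/2}$-Lipschitz and carries $\mathcal N_E$ to the uniform law on the cube. Apply the waist theorem with $t=\sqrt{2\pi D}$. We obtain a set $Z\subset(0,1)^E$ on which $\Sigma(\xi)_{LL}$ is constant, and whose $\sqrt D$-neighbourhood has volume at least $1/2$.

Take a maximal subset of $Z$ whose points are at least $\sqrt E/20$ apart, and let $J$ be its size. The balls of radius $\sqrt E/10$ around these points cover that neighbourhood. Each has volume at most $(\sqrt{2\pi e}/10)^E\le2^{-E}$, so $J\ge2^{E-1}$.

These $J$ models have the same liquid block. By Lemma 5, their pairwise divergences are at most $CN_0\delta^2E=Cc^2E$, whatever $m$ is. For small $c$, Fano's inequality shows that any rule for identifying the model errs with probability at least $1/2$ under one of them. Their partial correlations are at least $\delta/20$ apart in root mean square, which proves (b). ∎

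**Proof of Corollary 1.** Let $\alpha<1/2$ and $s=d$. Since $\theta\to1$ as $\bar\beta\downarrow\beta$, Theorem 3 applies when $\bar\beta$ is close to $\beta$. Together with (2) it gives the upper bound. With probability tending to one, $1\le|L|\le2n^{1-\alpha}$, and Theorem 4(a) gives the lower bound.

If $\alpha>1/2$, then $1\le|L|\le\sqrt n/20$ with probability tending to one. Theorem 4(b) gives the lower bound, and the pilot attains it up to a factor $C\sqrt{\log n}$ by Lemma 1. ∎

**Proof of Corollary 2.** Choose $s=d$, $\beta=1/(2d)$ and $\bar\beta$ such that Theorem 3 applies, and fix $(G,L)$ outside the exceptional event. Let $\mathbf R,\mathbf R'\in\mathcal R(G)$ be close. Run the estimator on $\overline\Gamma=\Gamma(\mathbf R')$, with $\varepsilon_0$ a small constant and $\varepsilon_L$ slightly above $\|\Gamma(\mathbf R)_{LL}-\Gamma(\mathbf R')_{LL}\|_\infty$. Assumption 1 holds for both matrices, so the same output is close to both. Therefore
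$$
\|\mathbf R-\mathbf R'\|_\infty\le C_n\|\Gamma(\mathbf R)_{LL}-\Gamma(\mathbf R')_{LL}\|_\infty \tag{13}
$$
for a finite $C_n$.

The Jacobian of $\mathbf R\mapsto\Gamma(\mathbf R)_{LL}$ thus has full column rank at an interior point of $\mathcal R(G)$. The matrices supported on $G$ with $\mathbf I-\mathbf R$ positive definite form an open convex set. On this set, one maximal minor of the Jacobian is a nonzero real analytic function, so it is nonzero almost everywhere. Almost every $\mathbf R$ therefore has nonzero weights on all links of $G$, and a neighbourhood in this set on which (13) holds with a constant depending on $(\mathbf R,L)$.

For small $\varepsilon_0$, every correlation matrix meeting the tolerances is close to $\Gamma$, so its network contains $G$. Since $\Gamma$ itself meets them, the selected network equals $G$. Its liquid block is within $2\varepsilon_L$ of $\Gamma_{LL}$, and (13) completes the proof. ∎
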